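# Bayesian Piecewise Constant Regression of Smooth Trends: Staircases and the Limits of Tuning in the Gaussian Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hutter's Bayesian regression curve averages over all piecewise constant functions, and was proposed as a smoother that keeps jumps sharp. We determine how well it can smooth, for equally spaced data, Gaussian noise and Gaussian segment levels.

With the published prior and hyper-parameter estimates, averaging asymptotically gains nothing. On every fixed piecewise $C^1$ function $f$ that is not a step function, the curve merges with a single staircase. Its mean square error is $\frac1{12}\int|f'|^{2/3}\cdot(4\sigma^2\log n/n)^{2/3}$ to first order. Where the slope is bounded away from zero, its error bars cover a vanishing fraction of the points.

The rate improves if the noise level is overstated by a suitable power of $n$ and the segment number is given a binomial prior. The fully averaged curve is then minimax, up to logarithms, on piecewise $\alpha$-Hölder functions with known $1<\alpha\le 3/2$, and so reaches the rate $n^{-3/4}$. This is the limit for the fully averaged curve. If the level hyper-parameters stay bounded, no data-independent noise level and segmentation prior beats $n^{-3/4}$, even for a straight line with one jump at an unknown position.

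**Contents.** 1 Introduction · 2 The Model · 3 Quantities of Interest and Main Results · 4 Locating the Posterior · 5 The Curve Is a Staircase · 6 A Lower Bound for All Tunings · 7 A Tuning That Attains the Bound · 8 Extensions & Outlook · 9 Summary

## 1 Introduction

We consider noisy one-dimensional data that contain both jumps and trends. Hutter [Hut05] gave an exact algorithm for Bayesian piecewise constant regression (BPCR). One of its outputs is the posterior mean at each location, called the regression curve, which comes with error bars. An average of step functions need not look like a step function, and in his experiments the curve tracks trends while staying sharp at jumps. We ask whether this persists for large samples, and how far tuning can improve it.

**The published method.** We first analyze Gaussian BPCR exactly as published, including its plug-in hyper-parameters and its conditioning on the most probable segment number. On a trend, many staircases fit the true function almost equally well, so one might expect their average to be smooth. We show that the noise breaks the tie, and the posterior concentrates near one staircase. This yields the exact asymptotic error of the curve and the failure of its error bars (Theorem 1, Sections 4 and 5).

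**The best tuning.** A larger assumed noise scale $s$ weakens the tie-breaking, but it also blurs true jumps. For $1\le s\le\sqrt n$ and bounded level hyper-parameters, the fully averaged curve has worst-case risk at least of order
$$(sn)^{-2/3}+s^2/n,$$
whatever the prior over segmentations (Theorem 2, Section 6). The best compromise is $s=n^{1/8}$, with risk $n^{-3/4}$. A prior from Hutter's own family attains it up to logarithms on piecewise $3/2$-Hölder functions (Theorem 3, Section 7).

**Comparison to other work.** Other exact algorithms for such models are due to Yao [Yao84], Barry and Hartigan [BH93], and Fearnhead [Fea06]. Posterior contraction rates for histogram and tree priors are known for smoothness up to one [Scr07, RP20]. Posterior draws are step functions, but their mean could be far more accurate than any of them. Such a gain does occur in purely random forests, whose partitions ignore the data [AG14, MGS20]. The exponent $3/4$ also appears there, as a boundary effect of particular partitions. Our lower bound holds for all segmentation priors, including those refined near the boundary.

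The warning that Bayesian averaging tends to select one model rather than combine several is familiar [Min00]. Coram [Cor06] saw in classification experiments that the posterior mean moves abruptly where a tree places its steps. Rousseau and Szabó [RS20] proved undercoverage of credible balls for sieve priors in regression, with one linear model per dimension. Here each dimension has exponentially many competing models, and the main task is to show that they do not average out. Flattening the likelihood is a known remedy for misspecification [GO17]. We know of no earlier exact error for a free-boundary posterior mean on smooth trends, nor of a sharp limit on what flattening can achieve for it.

## 2 The Model

**Setup.** We observe $y_i=f_i+\sigma z_i$ for $i=1,\dots,n$, where $f_i=f(i/n)$, the $z_i$ are independent standard normal, and $\sigma>0$ is fixed.

We call $f$ *piecewise $C^1$* if $[0,1]$ splits into finitely many intervals, on each of which $f$ is $C^1$ up to the endpoints. Fix $M\ge2$. For $1<\alpha\le2$, the class $\mathcal F_\alpha$ consists of such functions with at most $M$ pieces, with $|f|,|f'|\le M$, and with $|f'(x)-f'(x')|\le M|x-x'|^{\alpha-1}$ within each piece.

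**Notation.** A segmentation $t$ splits $\{1,\dots,n\}$ into $k=k(t)$ intervals $I$ of lengths $d=d_I$. Averages over $I$ are written $\bar y_I,\bar f_I,\bar z_I$. The orthogonal projection $P_t$ replaces a vector by its segment averages. The approximation error is
$$B(t):=\|f-P_tf\|^2=\sum_I B_I,\qquad B_I=\frac1{2d}\sum_{i,j\in I}(f_i-f_j)^2 .$$
We write $L=\log n$, use $\mathbf E$ for expectation over the noise, and use $\langle\cdot\rangle$ for posterior averages over $t$. The positive constants $c,C$ do not depend on $n$ and may change from line to line. Throughout, $n$ is sufficiently large.

**Evidence and posterior.** The model draws $t$ from a prior $P(t)$ and gives the segments independent $N(\nu,\rho^2)$ levels. This defines a step function $\mu\in\mathbb R^n$, to which the model adds $N(0,s^2)$ noise. We distinguish the assumed scale $s$ from the true scale $\sigma$. Put $d_0=s^2/\rho^2$ and $\gamma_I=d/(d+d_0)$. Gaussian integration gives
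$$\text{evidence:}\quad P(y|t)=(2\pi s^2)^{-n/2}\prod_I(1+d/d_0)^{-1/2}e^{-H_I-G_I},\tag{1}$$
$$H_I=\frac1{2s^2}\sum_{i\in I}(y_i-\bar y_I)^2,\qquad G_I=\frac{\gamma_I(\bar y_I-\nu)^2}{2\rho^2}.$$
Given $t$ and $y$, the levels are independent Gaussians with means $\nu+\gamma_I(\bar y_I-\nu)$ and variances $\gamma_Is^2/d$. Let $m_t\in\mathbb R^n$ be the conditional mean of $\mu$. On the segment $I$,
$$m_t-P_tf=\gamma_I\sigma\bar z_I-(1-\gamma_I)(\bar f_I-\nu),\qquad\text{and}\qquad d(1-\gamma_I)^2\le d_0.\tag{2}$$

**Typical noise.** Let $\zeta_I=\sqrt d\,\bar z_I$, so that $\|P_tz\|^2=\sum_I\zeta_I^2$. By a union bound, the event
$$\Omega:\quad \zeta_I^2\le30L\quad\text{and}\quad\Big(\sum_{i\in I}z_i(f_i-\bar f_I)\Big)^2\le30LB_I\quad\text{for all intervals }I$$
has probability at least $1-n^{-12}$.

## 3 Quantities of Interest and Main Results

**The published curve.** Hutter's default prior is uniform on $k\in\{1,\dots,n\}$ and uniform on $t$ given $k$. Thus $P(t)=1/\big(k\binom nk\big)$. He estimates $\nu$ and $\rho^2$ by the sample mean and variance of $y$, and $s^2$ by $\sum_i(y_{i+1}-y_i)^2/(2n-2)$. With $\hat k=\arg\max_kP(k|y)$, the curve $\hat\mu_i$ is the posterior mean of $\mu_i$ given $\hat k$. Let $\hat v_i$ be the corresponding posterior variance.

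**Theorem 1 (staircase).** *Let $f$ be a fixed piecewise $C^1$ function with $J:=\int_0^1|f'|^{2/3}>0$. Put*
$$k_*=J\Big(\frac n{4\sigma^2L}\Big)^{1/3},\qquad B_*=n\,\frac J{12}\Big(\frac{4\sigma^2L}n\Big)^{2/3}.$$
*The published Gaussian method has the following properties as $n\to\infty$.*

1. *$\hat k/k_*\to1$ and $\|\hat\mu-f\|^2/B_*\to1$ in probability.*
2. *There is a data-dependent step function $g$ with $\hat k$ segments such that $\|\hat\mu-g\|^2=o_P(B_*)$. Moreover, $\sum_i\hat v_i=o_P(B_*)$.*
3. *For fixed $A,\kappa>0$, only $o_P(n)$ indices satisfy both $|f'(i/n)|\ge\kappa$ and $|\hat\mu_i-f_i|\le A\sqrt{\hat v_i}$.*

*The same holds if the segment moments are replaced by their unshrunk versions $\bar y_I$ and $s^2/d$, as in the pseudo-code of [Hut05].*

By Lemma 4 below, $B_*$ is to first order the error of the best approximation of $f$ by $k_*$ steps. So averaging does not even improve the constant.

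**The tuned curve.** A *tuning* is a choice of $P(t)$, $s$, $\nu$ and $\rho$. It may depend on $n$, $\sigma$ and the function class, but not on the data. For tunings we study the curve averaged over all $k$, an option mentioned in [Hut05]:
$$\text{averaged curve:}\quad\tilde\mu=\sum_tP(t|y)\,m_t,\qquad\qquad\text{risk:}\quad R(f)=\tfrac1n\mathbf E\|\tilde\mu-f\|^2 .$$
A fixed segment number is the special case in which $P(t)$ is supported on one value of $k$.

**Theorem 2 (lower bound).** *Let $f^\tau(x)=x+\mathbf 1[x>\tau]$ and $s_+=\max(s,1)$. For every $K$ there are $c>0$ and $n_0$, depending only on $K$ and $\sigma$, such that for $n\ge n_0$ every tuning with $|\nu|,\rho\le K$ satisfies*
$$\sup_{1/2\le\tau<1}R(f^\tau)\ \ge\ c\Big[(s_+n)^{-2/3}+\min(1,s_+^2/n)\Big]\ \ge\ c\,n^{-3/4}.$$

**Theorem 3 (upper bound).** *Fix $1<\alpha\le2$, $0<\beta<\frac12$, $\nu\in\mathbb R$ and $\rho>0$. Let $s=n^\beta$ and $\ell=(sn)^{2/3}$. Under the prior, let each inner position be a boundary independently, with odds $p=(\ell d_0)^{-1/2}$. Then*
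$$\sup_{f\in\mathcal F_\alpha}R(f)\ \le\ CL^C\Big[(sn)^{-2/3}+s^2/n+(\ell/n)^{2\alpha}\Big].$$

This prior is Hutter's uniform boundary prior with a binomial law for $k-1$, so his recursions compute the curve exactly.

**The threshold $3/2$.** Note that $s^2/n=(\ell/n)^3$ and $f^\tau\in\mathcal F_\alpha$.

- For $\alpha\ge3/2$, Theorems 2 and 3 match up to logarithms for every $\beta\in(0,\frac12)$. The choice $\beta=1/8$ gives $n^{-3/4}$.
- For $\alpha\le3/2$, the choice $\beta=(\alpha-1)/(2\alpha+1)$ gives $n^{-2\alpha/(2\alpha+1)}$. No estimator has a smaller order of worst-case risk, even without jumps [Tsy09].

Hence, among tunings with bounded $\nu$ and $\rho$, the best worst-case risk on $\mathcal F_\alpha$ is
$$n^{-\min\{2\alpha/(2\alpha+1),\ 3/4\}}\quad\text{up to logarithms.}$$

## 4 Locating the Posterior

This section and the next prove Theorem 1. The method is scale equivariant, so we take $\sigma=1$. Then
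$$B_*=\frac{nJ^3}{12k_*^2}=\frac{k_*L}3\asymp n^{1/3}L^{2/3}.$$
We write "whp" for "with probability tending to one".

**Approximation by steps.** The first lemma is the classical high-resolution calculation from quantization theory [Ben48].

**Lemma 4.** *(a) Uniformly in $t$,*
$$B(t)/B_*\ \ge\ (1-o(1))\big(k(t)/k_*+o(1)\big)^{-2}-o(1).$$
*(b) The segmentations with $k=(1+o(1))k_*$, with $B\le(1+o(1))B_*$, and with all lengths at least $L$ have prior mass $e^{-o(B_*)}$.*

*Proof.* Cut $[0,1]$ into $r$ cells, each inside a smooth piece, on which $|f'|$ varies by at most $\eta$. If $I$ lies in a cell where $a\le|f'|\le b$, the mean value theorem gives
$$a^2\,\frac{d^3-d}{12n^2}\le B_I\le b^2\,\frac{d^3}{12n^2}.$$

(a) Refine $t$ by the cell boundaries. This adds at most $r$ segments and does not increase $B$. Let $a_I$ be the infimum of $|f'|$ on the cell of $I$. Hölder's inequality gives
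$$\sum_I a_I^2d_I^3\ge\Big(\sum_Ia_I^{2/3}d_I\Big)^3\Big/(k+r)^2 .$$
Let $\eta\to0$ so slowly that $r=o(k_*)$. Then $\sum_I a_I^{2/3}d_I=(J-o(1))n$, and the claim follows.

(b) Let cell $j$ have length $w_j$, let $b_j=\eta+\sup|f'|$ on it, and let $J_\eta=\sum_jw_jb_j^{2/3}$. Divide cell $j$ into $\lceil k_*w_jb_j^{2/3}/J_\eta\rceil$ parts of equal length, up to rounding. Then $k=k_*+O(r)$ and $B\le(1+o(1))nJ_\eta^3/(12k_*^2)$.

The parts have length of order $n^{2/3}L^{1/3}$. So the bound on $B$ survives if each boundary interior to a cell is moved by up to $n^{2/3}$ places. This gives $e^{(2/3-o(1))kL}$ segmentations, each of prior mass $e^{-(2/3+o(1))kL}$. Finally let $\eta\to0$ slowly, so that $J_\eta\to J$. ∎

**Noise terms.** Next we bound the noise uniformly over segmentations.

**Lemma 5.** *(a) There is a random variable $X\ge0$ with $\mathbf EX=o(B_*)$ such that, for all $t$,*
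$$|z\cdot(f-P_tf)|\le\sqrt{XB(t)}+X.$$
*(b) Fix $0<\eta<\frac1{10}$. Call a segment short if $d<u:=\lceil n^{2/3-\eta}\rceil$, and let $N(t)$ count the short segments. Then whp, for all $t$,*
$$\|P_tz\|^2\le96\,\eta\,k(t)L+30LN(t)+o(B_*).$$

*Proof.* (a) Let $Q$ average over consecutive blocks of length $b=\lceil n^{2/3}\rceil$. Averaging over segments does not increase total variation, so $v=f-P_tf$ has $\mathrm{TV}(v)\le2\,\mathrm{TV}(f)$. Summation by parts in each block gives
$$|(z-Qz)\cdot v|\le X_1:=4\,\mathrm{TV}(f)\max_{d_I\le b}\Big|\sum_{i\in I}z_i\Big| .$$
Also $|Qz\cdot v|\le\|Qz\|\sqrt{B(t)}$. Take $X=\|Qz\|^2+X_1$. Its mean is $O(n^{1/3}L^{1/2})=o(B_*)$.

(b) For $D=u,2u,4u,\dots$, every interval with length in $[D,2D)$ lies in a window of length $4D$ that starts after a multiple of $2D$. There are at most $2n/u$ such windows in total.

If the interval has $\zeta_I^2>96\eta L$, then some partial sum of $z$ in its window exceeds $\sqrt{24\eta LD}$ in modulus. By the maximal inequality, this has probability at most $2n^{-3\eta}$ for each window. A window holds at most four disjoint intervals of length at least $D$.

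By Markov's inequality, whp no segmentation has more than $n^{1/3-\eta}$ non-short segments with $\zeta_I^2>96\eta L$. On $\Omega$, these segments and the short ones contribute at most $30L$ each. ∎

**Plug-in hyper-parameters.** By Chebyshev's inequality, the estimate of $\theta=(\nu,\rho,s)$ is within $O_P(n^{-1/2})$ of $\theta_0=(\nu_0,\rho_0,1)$, where $\nu_0=\int f$ and $\rho_0^2=1+\int(f-\nu_0)^2$. Call $\theta$ *admissible* if $\|\theta-\theta_0\|\le n^{-0.4}$.

Divide $P(t)P(y|t)$ by $(2\pi s^2)^{-n/2}e^{-\|z\|^2/2s^2}$, which does not depend on $t$. By (1), the posterior is proportional to
$$W_\theta(t)=P(t)\exp\Big(-\frac{B(t)+2z\cdot(f-P_tf)-\|P_tz\|^2}{2s^2}\Big)\prod_I\frac{e^{-G_I}}{\sqrt{1+d/d_0}}.\tag{3}$$
On $\Omega$ we have $\bar y_I^2\le CL$. Differentiating in $\theta$ therefore gives, for admissible $\theta$,
$$\big|\log W_\theta(t)-\log W_{\theta_0}(t)\big|\le Cn^{-0.4}\big(k(t)L+B(t)+X\big).\tag{4}$$

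**Where the mass lies.** Let $T_\delta$ be the set of $t$ with
$$|k(t)/k_*-1|\le\delta,\qquad|B(t)/B_*-1|\le\delta,\qquad\|P_tz\|^2\le\delta B_* .$$

**Proposition 6.** *For $0<\delta<\frac1{10}$ there is $c_\delta>0$ such that whp, for all admissible $\theta$,*
$$\sum_tW_\theta(t)\ge e^{-(3/2+o(1))B_*},\qquad\sum_{t\notin T_\delta}W_\theta(t)\le e^{-(3/2+c_\delta)B_*}.$$

*Proof.* We may assume that $\Omega$ holds and that $X=o(B_*)$.

*Total weight.* For the segmentations of Lemma 4(b), each $G_I$ is bounded. The exponential factor in (3) is at least $e^{-(1/2+o(1))B_*}$. By concavity of the logarithm,
$$\prod_I(1+d/d_0)^{-1/2}\ge\Big(1+\frac n{kd_0}\Big)^{-k/2}=e^{-(1+o(1))B_*}.$$
This proves the first bound.

*The range $k>n^{0.9}$.* Let $\mathcal A$ be the event $\sum_i(y_{i+1}-y_i)^2\le2n+n^{0.6}$, which holds whp. Under the model with parameter $\theta_0$ and segmentation $t$, the vector of differences is centered Gaussian. Its covariance $\Sigma$ has trace $2(n-1)+2(k-1)\rho_0^2$ and operator norm at most $4+4\rho_0^2$.

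The squared norm of such a vector falls below $\operatorname{tr}\Sigma-2\|\Sigma\|_F\sqrt x$ with probability at most $e^{-x}$ [LM00, Lemma 1]. So $\mathcal A$ has model probability at most $e^{-cn^{0.8}}$.

Now $W_{\theta_0}(t)/P(t)$ is the ratio of the model density to the true density. Hence
$$\mathbf E\Big[\mathbf 1_{\mathcal A}\sum_{k(t)>n^{0.9}}W_{\theta_0}(t)\Big]\le e^{-cn^{0.8}}.$$
By (4), passing to $\theta$ costs at most a factor $e^{Cn^{0.6}L}$. So whp this range has weight at most $e^{-cn^{0.8}/2}$.

*A bound for smaller $k$.* Define short segments with $\eta=\delta/500$. Let $\lambda_k=n^{\eta/2}$ for $k\le n^{1/3}$, and $\lambda_k=1$ otherwise. Put
$$U(t)=P(t)\,\lambda_k^{N(t)}\prod_Id^{-1/2}e^{\zeta_I^2/2}\,\mathbf 1[\zeta_I^2\le30L].$$
The $\zeta_I$ of a fixed segmentation are independent, and each truncated exponential has mean at most $C\sqrt L$. Let $g(d)=d^{-1/2}\lambda_k^{\mathbf 1[d<u]}$. Since $n^{\eta/2}\sqrt u\le2\sqrt{n/k}$ for $k\le n^{1/3}$, we have for every $k$
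$$\sum_{d_1+\dots+d_k=n}\ \prod_jg(d_j)\le e^k\Big(\sum_{d\ge1}g(d)e^{-dk/n}\Big)^k\le\big(C\sqrt{n/k}\big)^k .$$
Also $P(t)\le(k/n)^k$. By Markov's inequality, whp
$$\sum_{k(t)=k}U(t)\le n^2(CLk/n)^{k/2}\quad\text{for all }k.\tag{5}$$
From (3) and Lemma 5(a),
$$W_\theta(t)\le C^k\lambda_k^{-N(t)}U(t)\exp\big(-(1-o(1))B(t)/2+o(B_*)\big).\tag{6}$$

*The range $n^{1/3}<k\le n^{0.9}$.* By (5) and (6), its weight is at most $e^{-cn^{1/3}L}$. This suffices because $n^{1/3}L/B_*\to\infty$.

*The range $k\le n^{1/3}$.* Put $x=k/k_*$. Then $(CLk/n)^{k/2}\le e^{-(1-o(1))xB_*}$. So the segmentations with $k$ segments and $B(t)\ge bB_*$ have weight at most
$$\exp\big(-(1-o(1))(x+b/2)B_*+o(B_*)\big).$$
Lemma 4(a) says that asymptotically $B(t)/B_*\ge x^{-2}$. On the region $b\ge x^{-2}$, the function $x+b/2$ has its unique minimum $3/2$ at $x=b=1$.

Hence the segmentations with $|x-1|>\eta$ or $|B/B_*-1|>\eta$ have weight at most $e^{-(3/2+c)B_*}$. So do those with $N(t)>\eta k_*$, because for them $\lambda_k^{-N(t)}\le e^{-3\eta^2B_*/2}$. The remaining ones have $\|P_tz\|^2\le500\eta B_*$ by Lemma 5(b), and so lie in $T_\delta$. ∎

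## 5 The Curve Is a Staircase

Proposition 6 shows that a typical posterior staircase has squared error about $B_*$. It does not exclude cancellation between staircases whose steps are out of phase. We now rule this out.

**A variance bound.** The following lemma belongs to a known circle of ideas, which relate the spread of a Gibbs measure to its free energy and to Gaussian width [Cha14, Eld18]. We need a version that survives selecting $k$ from the data, even by an approximate maximization.

**Lemma 7.** *Let $S\subset\mathbb R^n$ lie in the ball of radius $r$ about $0$, and let $\omega=\mathbf E\sup_{v\in S}z\cdot v$. Let $\Lambda_k$ be finitely many nonzero finite measures on $S$, not depending on $z$. Put*
$$\Phi_k(z)=\log\int e^{z\cdot v}\,d\Lambda_k(v),\qquad\Phi=\max_k\Phi_k,\qquad d\Gamma_k=e^{z\cdot v-\Phi_k(z)}\,d\Lambda_k .$$
*Let $\bar v_k$ be the mean of $\Gamma_k$. There is a random variable $Y\ge0$ with $\mathbf EY\le6\omega$ such that, for all $k$,*
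$$\int\|v-\bar v_k\|^2\,d\Gamma_k\le44r^2\big(\Phi(z)-\Phi_k(z)\big)+Y .$$

*Proof.* Let $z'$ be an independent copy of $z$, with expectation $\mathbf E'$. Put $\eta=1/(2r)$ and
$$\Delta=\mathbf E'\Phi(z+\eta z')-\Phi(z).$$
Since $\Phi$ is convex, $\Delta\ge0$. Since $z+\eta z'$ has the law of $\sqrt{1+\eta^2}\,z$,
$$\mathbf E\Delta\le\big(\sqrt{1+\eta^2}-1\big)\,\omega\le\eta^2\omega/2 .$$

Let $\xi=\eta z'\cdot(v-\bar v_k)$, which has mean zero under $\Gamma_k$. We use $e^\xi\ge1+\xi+\min(\xi^2,1)/e$, and $\log(1+x)\ge x/2$ on $[0,1]$. These give
$$\Phi_k(z+\eta z')-\Phi_k(z)-\eta z'\cdot\bar v_k=\log\int e^\xi\, d\Gamma_k\ \ge\ \frac1{2e}\int\min(\xi^2,1)\,d\Gamma_k .$$
For fixed $z$ and $v$, the variable $\xi$ is centered normal with variance $\eta^2\|v-\bar v_k\|^2\le1$. Since $\mathbf E\min(z_1^2,1)>\frac12$, the mean $\mathbf E'\min(\xi^2,1)$ is at least half this variance. Using $\Phi\ge\Phi_k$, we obtain
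$$\Delta+\Phi(z)-\Phi_k(z)\ge\frac{\eta^2}{4e}\int\|v-\bar v_k\|^2\,d\Gamma_k .$$
Take $Y=4e\Delta/\eta^2$. ∎

**Application to the posterior.** Fix $0<\delta<\frac1{10}$. Let $\mathcal S$ be the deterministic set of pairs $(t,\mu)$ such that $\mu$ is constant on the segments of $t$ and
$$k(t)\le2k_*,\qquad B(t)\le2B_*,\qquad\|\mu-P_tf\|^2\le9\delta B_* .$$
Let $S$ be the corresponding set of vectors $v=\mu-f$. These satisfy $\|v\|^2\le3B_*$ and
$$z\cdot v\le\sqrt{2XB_*}+X+3\sqrt{\delta B_*}\,\|P_tz\| .$$
Here $\|P_tz\|^2\le2k_*\max_I\zeta_I^2$, and the right side has mean $O(B_*)$. Thus $\omega\le(C\sqrt\delta+o(1))B_*$, with $C$ independent of $\delta$.

Let $\Lambda_k$ be the prior with parameter $\theta_0$, restricted to $\mathcal S\cap\{k(t)=k\}$ and multiplied by $e^{-\|v\|^2/2}$. We omit zero measures and retain $t$ as a label of $v$. The likelihood ratio of $\mu$ to $f$ is $e^{z\cdot v-\|v\|^2/2}$, so
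$$e^{\Phi_k(z)}=\sum_{k(t)=k}W_{\theta_0}(t)\,P_{\theta_0}\big((t,\mu)\in\mathcal S\mid t,y\big).$$

For $t\in T_\delta$ and admissible $\theta$, equation (2) gives
$$\|m_t-P_tf\|\le\|P_tz\|+C\sqrt k\le2\sqrt{\delta B_*}.\tag{7}$$
This also holds for the unshrunk means. Given $t$ and $y$, the quantity $\|\mu-m_t\|^2$ has mean at most $ks^2=o(B_*)$. Hence $P_{\theta_0}(\mathcal S\mid t,y)=1-o(1)$ uniformly on $T_\delta$. By (4), whp we also have $W_\theta/W_{\theta_0}=1+o(1)$ uniformly on $T_\delta$.

Now let $\theta$ be the plug-in estimate. By Proposition 6, the weight outside $T_\delta$ is exponentially smaller than the weight of the best $k$, for both $\theta$ and $\theta_0$. Therefore, whp:

- $P(t\notin T_\delta\mid y,\hat k)\le e^{-cB_*}$, and in particular $|\hat k/k_*-1|\le\delta$;
- $\Phi(z)-\Phi_{\hat k}(z)=o(1)$;
- the law of $t$ under $\Gamma_{\hat k}$ is within $o(1)$ of $P(t|y,\hat k)$ in total variation.

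By Lemma 7, the total variance of $\mu$ under $\Gamma_{\hat k}$ is at most $Y+o(B_*)$. By the definition of $\mathcal S$, that of $P_tf$ is at most $2Y+18\delta B_*+o(B_*)$.

This bound transfers to $P(t|y,\hat k)$. Indeed, $\|P_tf-f\|^2\le2B_*$ on both $\mathcal S$ and $T_\delta$. Outside $T_\delta$ the posterior mass is exponentially small, while on $\Omega$ all vectors involved have polynomially bounded norm. Write $\langle\cdot\rangle$ for the average under $P(t|y,\hat k)$. With (7) we get
$$\langle\|m_t-\hat\mu\|^2\rangle\le4Y+44\delta B_*+o(B_*).$$
Since $\mathbf EY\le(C\sqrt\delta+o(1))B_*$ and $\delta$ is arbitrary,
$$\langle\|m_t-\hat\mu\|^2\rangle=o_P(B_*).\tag{8}$$

**Error and variance.** On $T_\delta$ we have $\|m_t-f\|^2=B(t)+\|m_t-P_tf\|^2=(1+O(\delta))B_*$. Also
$$\|\hat\mu-f\|^2=\langle\|m_t-f\|^2\rangle-\langle\|m_t-\hat\mu\|^2\rangle .$$
With (8), this proves part 1 of Theorem 1.

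For part 2, let $g$ be the $m_t$ closest to $\hat\mu$ among those with $k(t)=\hat k$, and apply (8). The sum $\sum_i\hat v_i$ exceeds the left side of (8) by at most $\hat ks^2=o_P(B_*)$.

**Coverage.** Let $e_n=\sqrt{B_*/n}\asymp1/k_*$ and fix $\eta>0$. By part 2, all but $o_P(n)$ indices satisfy $|\hat\mu_i-g_i|+A\sqrt{\hat v_i}\le\eta e_n$. If such an index is covered, then $|f_i-g_i|\le\eta e_n$.

The set $\{|f'|\ge\kappa\}$ lies in finitely many disjoint jump-free intervals on which $|f'|\ge\kappa/2$. The segments of $g$ cut these into at most $\hat k+O(1)$ parts. Each part has at most $4\eta e_nn/\kappa+1$ indices with $|f_i-g_i|\le\eta e_n$. The total is at most $C\eta n/\kappa+o_P(n)$. Since $\eta$ is arbitrary, Theorem 1 is proved. ∎

## 6 A Lower Bound for All Tunings

We prove Theorem 2. Differentiating the posterior mean in the direction of a vector $e$ gives
$$\partial_e(e\cdot\tilde\mu)=\operatorname{Var}(e\cdot\mu\mid y)/s^2 .\tag{9}$$
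We use this identity twice. On a slope, the curve is either inaccurate or sensitive to the noise. At a jump, a large $s$ makes it too insensitive to the signal. The curve and its derivatives grow polynomially in $y$, which justifies the exchanges of differentiation and expectation below.

**The cost of a slope.** Suppose $s_+\le c_0\sqrt n$, where the constant $c_0$ is so small that $h:=\lceil(s_+n)^{2/3}\rceil\le n/100$. Then $h\ge h^3/n^2\ge s_+^2$.

Take $f=f^\tau$ for any $\tau\ge\frac12$. On one of the intervals $[0,\frac18]$ and $[\frac38,\frac12]$ we have $|f-\nu|\ge\frac18$. Place there at least $cn/h$ disjoint groups, each made of five consecutive blocks of $h$ points.

Fix a group, and let $e_1,\dots,e_5$ be its block indicators, scaled to unit norm. Let $V$ be the middle block, enlarged by $3h$ points on each side within $\{1,\dots,n\}$. With probability at least $\frac12$ we have $\sum_{i\in V}z_i^2\le14h$. We claim that on this event every segmentation $t$ satisfies
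$$\sum_{j=1}^5\Big[\frac{(e_j\cdot(m_t-f))^2}{s_+^2}+\frac{\operatorname{Var}(e_j\cdot\mu\mid t,y)}{s^2}\Big]\ge c_1.\tag{10}$$

*Case 1: a segment of length at least $3h$ meets the middle block.* This segment contains two adjacent blocks $j,j+1$ of the group. So $e_j\cdot m_t=e_{j+1}\cdot m_t$, whereas $(e_{j+1}-e_j)\cdot f=h^{3/2}/n\ge s_+$. The sum in (10) is at least $\frac12$.

*Case 2: all segments meeting the middle block are shorter than $3h$.* Write $m_t-\nu=S_t(y-\nu)$. The matrix $S_t$ is symmetric, its eigenvalues lie in $[0,1]$, and $\operatorname{Cov}(\mu\mid t,y)=s^2S_t$.

Put $\eta=e_3\cdot S_te_3$, which is one of the variance terms in (10). The vector $S_te_3$ is supported in $V$ and has squared norm at most $\eta$. By Cauchy–Schwarz,
$$|e_3\cdot(m_t-\nu)|\le C\sqrt{\eta h},\qquad\text{while}\qquad|e_3\cdot(f-\nu)|\ge\sqrt h/8 .$$
So either $\eta\ge(16C)^{-2}$, or $|e_3\cdot(m_t-f)|\ge\sqrt h/16\ge s_+/16$. This proves (10).

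Let $r_j=\mathbf E(e_j\cdot(\tilde\mu-f))^2$ and $v_j=\mathbf E\operatorname{Var}(e_j\cdot\mu\mid y)$. Average (10) over the posterior and the noise. The law of total variance, together with $s_+\ge s$ and $s_+\ge1$, gives
$$\sum_j(r_j+v_j/s^2)\ge c_1/2 .$$
By (9), Gaussian integration by parts [Ste81], and Cauchy–Schwarz,
$$\sigma v_j/s^2=\mathbf E\big[(e_j\cdot z)\;e_j\cdot(\tilde\mu-f)\big]\le\sqrt{r_j}.$$
Hence $\sum_jr_j\ge c$. The block vectors of all groups are orthonormal, so $nR(f)\ge cn/h$. That is,
$$R(f^\tau)\ge c\,(s_+n)^{-2/3}.\tag{11}$$

**The cost of a jump.** Let $j=\lceil n/2\rceil$ and $U=\{j+1,\dots,j+w\}$, where $1\le w\le n/4$. For $0\le\lambda\le1$, consider the signal
$$f^{(j+w)/n}+\lambda\mathbf 1_U .$$
At $\lambda=1$ it equals $f^{j/n}$.

For these signals, the conditional variance of $\mu_i$ given $(t,y)$ is at most $\rho^2\le K^2$. Its conditional mean differs from $\nu$ by at most $2+K+\sigma\max_{I\ni i}|\bar z_I|$. Each such $\bar z_I$ is a convex combination of a running average to the left and one to the right. Running averages are reverse martingales, so Doob's inequality gives $\mathbf E\max_{I\ni i}\bar z_I^2\le8$. Consequently
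$$\mathbf E\operatorname{Var}(\mathbf 1_U\cdot\mu\mid y)\le C_1w^2 .$$

Let $\psi(\lambda)=\mathbf E[\mathbf 1_U\cdot\tilde\mu]$. By (9), $\psi(1)-\psi(0)\le C_1w^2/s^2$. If $s^2\ge2C_1$, choose $w=\lfloor\min(s^2/(2C_1),\,n/4)\rfloor$. Then $\psi(1)-\psi(0)\le w/2$, while the true sum over $U$ grows by $w$.

At one of the two endpoints, $\mathbf 1_U\cdot\tilde\mu$ therefore has bias at least $w/4$. There, Cauchy–Schwarz gives $\mathbf E\|\tilde\mu-f\|^2\ge w/16$. Thus
$$\sup_\tau R(f^\tau)\ge c\min(1,s^2/n).\tag{12}$$

**Combining the bounds.** If $s^2<2C_1$, the second term in Theorem 2 is $O(1/n)$, and (11) suffices. If $s_+>c_0\sqrt n$, the first term is $O(1/n)$, and (12) suffices. Otherwise both bounds apply. Finally, the first term is at least $n^{-3/4}$ when $s_+\le n^{1/8}$, and the second is at least $n^{-3/4}$ when $s_+\ge n^{1/8}$. ∎

## 7 A Tuning That Attains the Bound

We prove Theorem 3. The idea is that, for large $s$, the posterior near a point is almost symmetric under reflection. This cancels the first-order bias of the steps.

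**Notation.** Here $a\lesssim b$ means $a\le CL^Cb$, and *negligible* means smaller than every fixed power of $1/n$. All bounds are uniform over $\mathcal F_\alpha$. Since $|\tilde\mu_i|\le|\nu|+\max_j|y_j|$, the complement of $\Omega$ contributes $O(n^{-5})$ to the risk. So we fix $z\in\Omega$.

Put $D=\lceil\ell L^3\rceil$. Note that $s^2=\ell^3/n^2$ and $d_0\le\ell$. By (1), the posterior is proportional to $\prod_Ia(I)$, where
$$a(I)=q(d)\,e^{-H_I-G_I},\qquad q(d)=\big(\ell(d+d_0)\big)^{-1/2}.$$
On $\Omega$ we have $\gamma_I\bar z_I^2\le30L/d_0$, so $0\le G_I\le C$. For an interval $V$, let $\Pi_V$ be the law on segmentations of $V$ with these weights. Let $V^+$ be $V$ enlarged by $D$ points on each side, within $\{1,\dots,n\}$.

**Localization.** We first reduce the posterior to short windows.

**Lemma 8.** *Under any $\Pi_V$, a segment longer than $D$ occurs with negligible probability. For any interval $U$, the laws of the segments meeting $U$ under the full posterior and under $\Pi_{U^+}$ are at negligible total variation distance.*

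*Proof.* Let $V=(u,v]$, and let $Z_j$ be the total weight of the segmentations of $(j,v]$, with $Z_v=1$. Generate the boundaries from left to right. If the last boundary before $h<v$ is $i$, then $h$ is a boundary with probability
$$\frac{a(i,h]\,Z_h}{a(i,h]\,Z_h+\sum_{j>h}a(i,j]\,Z_j}.$$
Splitting a segment does not increase the residual sum of squares, so $H_{(i,j]}\ge H_{(i,h]}+H_{(h,j]}$. Since $q$ decreases and $G$ is bounded,
$$a(i,j]\le Ce^{-H_{(i,h]}}\,a(h,j].$$
The sum in the denominator is thus at most $Ce^{-H_{(i,h]}}Z_h$, and the displayed probability is at least $cq(h-i)$. For $h-i\le D$, this is at least $\eta:=c/(\ell L^{3/2})$. Since $ne^{-\eta D}$ is negligible, the first claim follows.

Two intervals with the same right end have the same transition rule. Run both processes with a shared uniform variable at each site, placing a boundary when the variable is below the current probability. Up to negligible probability, neither process has a segment longer than $D$, and one of the first $D$ shared variables is below $\eta$. Both processes then have a boundary at that site, and they agree from there on.

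This removes the data to the left of $U^+$. The mirror argument removes the data to its right. ∎

**Local complexity.** The next bound holds whether or not the window contains jumps.

**Lemma 9.** *If $|V|\le CD$, then under $\Pi_V$ we have $k(t)+B(t)/s^2\le L^{10}$ except with negligible probability.*

*Proof.* Replacing $H_I$ by $H_I'=H_I-\sigma^2\sum_{i\in I}z_i^2/(2s^2)$ does not change $\Pi_V$. We use these modified weights from now on. On $\Omega$,
$$|2s^2H_I'-B_I|\le C\sqrt{LB_I}+CL.\tag{13}$$
Hence $B_I/(4s^2)-1\le H_I'\le B_I/s^2+1$.

We have $\sum_dq(d)e^{-\lambda d}\le\sqrt{\pi/(\lambda\ell)}$. Take $\lambda=C_2/\ell$, with $C_2$ so large that this is at most $1/(2e^2)$. Then
$$\sum_te^{k(t)+B(t)/(4s^2)}\prod_Ia(I)\ \le\ e^{\lambda|V|}\sum_{k\ge1}\Big(e^2\sum_dq(d)e^{-\lambda d}\Big)^k\ \le\ e^{CL^3}.$$
The segmentation that cuts $V$ only between the pieces of $f$ has at most $M$ segments and $B\le CD^3/n^2\le Cs^2L^9$. So the normalizing constant is at least $e^{-CL^9}$. Markov's inequality finishes the proof. ∎

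**Approximate symmetry.** Call an index $x$ *regular* if $[x-2D,x+2D]$ lies within $\{1,\dots,n\}$ and within one piece of $f$. Fix a regular $x$ and put $V=[x-D,x+D]$. Let $\varphi$ be either the reflection about $x$ or a shift by at most $D$. We claim that, for every interval $I\subseteq V$,
$$\big|\log a(I)-\log a(\varphi I)\big|\lesssim\varepsilon:=(\ell/n)^{\alpha-1}+1/s.\tag{14}$$
The factors $q$ agree, and the remaining terms are compared as follows.

- On $[x-2D,x+2D]$, all difference quotients of $f$ equal $f'(x/n)+O((D/n)^{\alpha-1})$. So $|B_I-B_{\varphi I}|\lesssim s^2(\ell/n)^{\alpha-1}$.
- We have $B_I\lesssim s^2$, so (13) gives $|H_I'-B_I/(2s^2)|\lesssim1/s$. The same holds for $\varphi I$.
- We have $|\bar f_I-f_x|\le CD/n$ and $\sqrt{\gamma_I}\,|\bar z_I|\lesssim1/s$. So $|G_I-\gamma_I(f_x-\nu)^2/(2\rho^2)|\lesssim\varepsilon$, and likewise for $\varphi I$.

This proves (14).

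The map $\varphi$ is a bijection between the segmentations of $V$ and of $\varphi V$ that have at most $L^{10}$ segments. By Lemma 9, these carry all but negligible mass. By (14), $\varphi$ changes their weights, and hence their probabilities, by a factor $1+O(\varepsilon')$, where $\varepsilon'=L^C\varepsilon\to0$. Lemma 8 transfers this comparison to the full posterior.

Let $d(x)$ be the length and $c(x)$ the midpoint of the segment containing $x$. The reflection changes the sign of $c(x)-x$. Hence
$$|\langle c(x)-x\rangle|\lesssim\varepsilon\ell.\tag{15}$$
The shifts give $\langle1/d(x)\rangle\le2\langle1/d(x')\rangle$ for every $x'\in V$, up to a negligible term. The sum $\sum_{x'\in V}1/d(x')$ is at most the number of segments meeting $V$. By Lemmas 8 and 9, its posterior mean is at most $2L^{10}$. Hence
$$\langle1/d(x)\rangle\lesssim1/\ell.\tag{16}$$

**Regular points.** Let $I$ be the segment containing $x$. By (2),
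$$\tilde\mu_x-f_x=\langle\bar f_I-f_x\rangle+\sigma\langle\gamma_I\bar z_I\rangle-\langle(1-\gamma_I)(\bar f_I-\nu)\rangle .$$
We bound the three terms in modulus.

- By Taylor expansion and Lemma 8, the first term is $f'(x/n)\langle c(x)-x\rangle/n+O((D/n)^\alpha)$. By (15) and $ns=\ell^{3/2}$, this is $\lesssim(\ell/n)^\alpha+\ell^{-1/2}$.
- By (16), the second is at most $\sigma\sqrt{30L\langle1/d(x)\rangle}\lesssim\ell^{-1/2}$.
- Again by (16), the third is at most $Cd_0\langle1/d(x)\rangle\lesssim s^2/\ell=(\ell/n)^2$.

Thus $(\tilde\mu_x-f_x)^2\lesssim1/\ell+(\ell/n)^{2\alpha}$ at every regular point.

**Points near a jump or an end.** The remaining points are covered by at most $M+1$ intervals $U$ of length $O(D)$. For a segmentation $t$ of $U^+$, equation (2) gives
$$\sum_{x\in U^+}(m_t-f)_x^2\le B(t)+Ck(t)(L+d_0).$$
Jensen's inequality and Lemmas 8 and 9 now yield $\sum_{x\in U}(\tilde\mu_x-f_x)^2\lesssim s^2$.

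Adding the two kinds of points and dividing by $n$, we get
$$R(f)\lesssim1/\ell+(\ell/n)^{2\alpha}+s^2/n .$$
Since $1/\ell=(sn)^{-2/3}$, this is Theorem 3. ∎

## 8 Extensions & Outlook

Theorem 1 is asymptotic, and its proof separates signal from noise only by a power of $\log n$. It therefore does not contradict the smooth-looking curves that [Hut05] reports for at most a few hundred points. The exact order of the posterior variance, and with it the factor by which the error bars must be widened, remains open.

Theorem 2 allows any prior over segmentations, but it uses a bounded level prior and the differentiability of the averaged curve. It does not cover a level scale $\rho$ that grows with $n$, a data-dependent $s$, or conditioning on an estimated $k$.

Theorem 3 chooses $s$ from a known $\alpha$, and we have not tried to minimize its logarithmic factors. Hutter's recursions also accept non-Gaussian models, such as the Cauchy model, which our proofs do not treat.

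## 9 Summary

We studied the Bayesian regression curve of the Gaussian piecewise constant model on data with trends. With the published settings it becomes a single staircase, its error has an explicit constant, and its error bars miss the trend. A deliberately inflated noise scale and a binomial segment prior make the averaged curve minimax, up to logarithms, for piecewise Hölder smoothness in $(1,3/2]$. Among data-independent tunings with bounded level hyper-parameters, the resulting exponent $3/4$ cannot be improved.
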